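# Local rejection of matched disturbances by random signal injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal injection provides a virtual measurement, but a disturbance entering with the input can imitate the injected signal. We study what remains achievable near an equilibrium of a nonminimum-phase single-input single-output system of relative degree one, with bounded input and noise-free output. Every deterministic control law that keeps the state near the equilibrium has a worst-case error at least proportional to the disturbance bound. Random injection removes this floor, provided the disturbance is independent of the random draws and the linearized zero dynamics are stabilizable from the output and detectable from the virtual output. With a vanishing sampling period, disturbances whose bound is smaller than the input bound are then asymptotically rejected, with probability arbitrarily close to one. With a fixed period $\varepsilon$ and small disturbances, the best mean-square guarantee valid on all horizons is of order $\varepsilon$. We find its exact constant in the small-disturbance limit.

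## I. Introduction

Signal injection improves a poor output by adding a fast oscillation to the input and reading the amplitude of the resulting ripple. This presupposes that the oscillation reaching the plant is the one that was sent. We ask what is left of the method when an arbitrary bounded disturbance is added to the input.

Specifically, take the smooth system with scalar input and output

$$\dot x=f(x)+g(x)(u+d),\qquad y=h(x),\qquad |u|\le U,\quad |d|\le D. \tag{1}$$

Combes, Jebai, Malrait, Martin and Rouchon [1] showed that, for $d=0$, a fast periodic injection makes the virtual output $y_v=L_gh(x)$ available for feedback. They used it to reject a step disturbance in an example. However, a disturbance proportional to the injected signal rescales the ripple, and $y_v$ is then misread at every frequency.

We work near an equilibrium where $y_v\neq0$ and the linearized zero dynamics have an eigenvalue with positive real part. The output is noise-free. We prove three results.

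- No deterministic control law confining the state to a small neighborhood has a worst-case mean-square error below $cD^2/(1+U)^2$.
- Suppose the linearized zero dynamics are stabilizable from $y$ and detectable from $y_v$. For $D<U$, a random injection with vanishing sampling period drives small initial states to the equilibrium, with probability as close to one as desired. The disturbance is any measurable signal fixed independently of the random draws.
- Under the same assumptions, with a fixed sampling period $\varepsilon$, the best mean-square guarantee valid on all horizons is
$$\bigl(J_0+o(1)\bigr)\frac{D^2}{\pi^2U^2}\,\varepsilon$$
as $\varepsilon\to0$ and then $D\to0$. The constant $J_0>0$ is explicit, and the lower bound covers all sampled control laws, however randomized.

The gain requires nonlinearity as well as randomness: no linear nonminimum-phase plant admits a guarantee of order $\varepsilon$.

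Signal injection comes from sensorless motor control [2]. The framework of [1] has since received better filters [3] and an extension to PWM [4], neither of which treats disturbances as fast as the carrier. The obstruction behind our first result is classical: unknown-input observers require stable zeros [5], as do the usual output-feedback sliding-mode designs [6]. The idea that random inputs defeat arbitrary independent noise is known in linear regression [7], [8], and a related idea underlies dynamic watermarking [9]. Our demodulator uses the score of the least informative density on an interval [10], in the manner of robust Kalman filters [11]. Our lower bound uses the van Trees inequality [12], as does [13] in adaptive control. To our knowledge, both the removal of the minimum-phase requirement by a randomized virtual measurement and its optimal accuracy are new.

Section II treats deterministic laws. Section III constructs the random injection and proves asymptotic rejection. Section IV determines the accuracy at a fixed sampling period, and Section V returns to the example of [1].

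## II. Deterministic injection and unstable zero dynamics

Near an equilibrium of $f$ where $L_gh\neq0$, system (1) has local coordinates $x=(z,y)\in\mathbb R^n\times\mathbb R$ in which [14]

$$\dot z=F(z,y),\qquad \dot y=a(z,y)+b(z,y)(u+d). \tag{2}$$

Here $F(0)=0$, $a(0)=0$, and $b=y_v$. We fix a closed ball $\Omega$ centered at $0$ on which these maps are smooth and $b\ne0$. A solution *stays inside* $\Omega$ if it never reaches the boundary. Set

$$b_0=b(0),\quad A=\partial_zF(0),\quad B=\partial_yF(0),\quad C=\partial_zb(0)/b_0 .$$

The following assumptions will be invoked as needed.

- **(H1)** $A$ has an eigenvalue with positive real part.
- **(H2)** $(A,B)$ is stabilizable.
- **(H3)** $(C,A)$ is detectable.

A *disturbance* is a measurable function of time with $|d|\le D$, where $D>0$. A *deterministic law* is a causal map $y\mapsto u$, with $|u|\le U$, whose closed-loop solutions exist and are unique until they reach the boundary of $\Omega$. A *random law* also depends measurably on a random seed, drawn after $x(0)$ and $d$ are fixed.

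The letter $c$ denotes positive constants that may decrease from line to line. These constants, and those in $O(\cdot)$, do not depend on time, the sampling period, the initial state, the signal $d$ or the seed.

**Theorem 1.** *Assume (H1), and let $\Omega$ be small enough. There is $c>0$, depending only on the plant, with the following property. For every deterministic law and every $\rho>0$, there are an initial state with $|x(0)|\le\rho$ and a disturbance such that the solution either reaches the boundary of $\Omega$ or satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^T|x|^2dt\ge \frac{cD^2}{(1+U)^2}.$$

Thus no choice of deterministic waveform, frequency or demodulator removes the error, even if $y$ is observed continuously.

*Proof.* Choose $\mu>0$ such that $A-\mu I$ has an eigenvalue with positive real part and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $H$ and a unit vector $v$ with

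$$(A-\mu I)^TH+H(A-\mu I)\ge2I,\qquad v^THv>0 .$$

Let $\Delta$ be the difference of two solutions of $\dot z=F(z,y(t))$ in $\Omega$, with $\Delta(0)\neq0$ parallel to $v$. For $\Omega$ small, $q=\Delta^TH\Delta$ satisfies $\dot q\ge2\mu q+|\Delta|^2$. Since $\dot\Delta=O(|\Delta|)$, the quantity $kq-|\Delta|^2$ is nonnegative and nondecreasing for a large constant $k$. Hence $q$ is comparable to $|\Delta|^2$, and

$$c\,e^{\mu(t'-t)}\le\frac{|\Delta(t')|}{|\Delta(t)|}\le e^{(t'-t)/c},\qquad t'\ge t. \tag{3}$$

Suppose next that $(z,y)$ solves (2) with input $u$ and $d=0$, and that $\dot z'=F(z',y)$. Then $(z',y)$ solves (2) with the same input and

$$d'=\frac{a(z,y)-a(z',y)+\bigl(b(z,y)-b(z',y)\bigr)u}{b(z',y)}. \tag{4}$$

We have $|d'|\le D$ as long as $|z'-z|\le\delta:=cD/(1+U)$.

We now build closed-loop solutions $(z_\alpha,y)$ that start from $(\alpha v,0)$ and share the same $u$ and $y$. The parameter $\alpha$ ranges over a compact interval, initially $[0,\alpha_0]$, with $\alpha_0>0$ smaller than $\rho$, $\delta$ and the radius of $\Omega$.

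At each stage, pick one member of the family and continue its disturbance by zero. This continues $u$ and $y$. Continue the other members by $\dot z_\alpha=F(z_\alpha,y)$, with the disturbances (4). They are closed-loop solutions because the law is causal and deterministic. If a member reaches the boundary, we are done.

Otherwise, by (3), the diameter of $\{z_\alpha(t)\}$ reaches $\delta$ at a time $t_j$, which ends the stage. Some member then has $|z_\alpha(t_j)|\ge\delta/2$. Keep a compact subinterval containing this $\alpha$ whose image has diameter exactly $\delta/4$. All remaining members satisfy $|z_\alpha(t_j)|\ge\delta/4$.

By (3), the durations of all stages after the first lie between two positive constants. Take $\alpha$ in the intersection of the nested intervals. Since $\dot z=O(|x|)$, this solution satisfies

$$\frac{\delta^2}{16}\le|z(t_j)|^2=O\Bigl(\int_{t_{j-1}}^{t_j}|x|^2dt\Bigr)$$

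on each of these stages. Summing over $j$ proves the theorem. ∎

## III. Random injection and stochastic averaging

Assume (H2), (H3) and $D<U$. Fix $\eta>0$, an even integer $N\ge2$ and $\kappa\in(D,U)$, and set $M=U-\kappa$. The Riccati equations

$$A^TS+SA-SBB^TS+I=0,\qquad AP_\eta+P_\eta A^T-P_\eta C^TCP_\eta+\eta I=0$$

have positive definite stabilizing solutions, and $P_\eta$ is nondecreasing in $\eta$ [15]. Put $K=B^TS$ and $L=P_\eta C^T$. Along every solution in $\Omega$, the first equation gives

$$\frac d{dt}\,z^TSz=(y+Kz)^2-|x|^2+O(|z||x|^2). \tag{5}$$

Let $D'=(1+\eta)D$. Define

$$\psi(r)=\frac{D'}\pi\tan\frac{\pi r}{2D'}\qquad(|r|\le D),$$

and extend $\psi$ affinely on both sides to a $C^1$ function. Then $\psi'\ge\frac12$, and $\sup\psi'$ depends only on $\eta$. Moreover,

$$\psi^2=\frac{D'^2}{\pi^2}(2\psi'-1)\quad\text{on }[-D,D]. \tag{6}$$

The controller has a state $\hat z$, initially $0$. It operates over periods of length $\tau=N\varepsilon$, each made of $N$ sampling intervals. At the start of a period it forms $\hat x=(\hat z,y)$ and $e=y+K\hat z$. It draws $(s^1,\dots,s^N)$, independently of the past, uniformly among the $\pm1$ sequences with zero sum. On the $i$-th interval it applies

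$$u^i=\bar u+Ms^i,\qquad \bar u=-\kappa\operatorname{sign}(b_0e), \tag{7a}$$

with $\operatorname{sign}0=1$. Let $\Delta y^i$ be the increment of $y$ over this interval. At the end of the period, the controller sets

$$r^i=\frac{\Delta y^i/\varepsilon-a(\hat x)}{b(\hat x)}-u^i,\qquad \hat z^+=\hat z+\tau F(\hat x)+\frac{\tau L}{MN}\sum_{i=1}^Ns^i\psi(r^i). \tag{7b}$$

**Theorem 2.** *Assume (H2), (H3) and $D<U$, and let $p>0$. There are $\rho,\tau_0>0$ such that the law (7), run with periods $\tau_j=\tau_0/(j+1)$, has the following property. For every $|x(0)|\le\rho$ and every disturbance, with probability at least $1-p$, the solution stays inside $\Omega$ and $x(t)\to0$. For fixed $\eta,N,\kappa$ and small enough $D$, the probability can be taken equal to one.*

The law combines three mechanisms.

- The relay $\bar u$ imposes $y\approx-K\hat z$ despite the disturbance.
- The injection has zero mean over each period, so its ripple is $O(\tau)$ for every draw.
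- The residual $r^i$ is the disturbance that would explain the data if $\hat z$ were correct. An error in the estimated virtual output correlates it with the random signs, which the true disturbance cannot do.

We first analyze one period. Write $w=z-\hat z$ and $X=(z,w,e)$ at its start, and use a superscript $+$ at its end.

**Lemma 1.** *There are $k,\rho_1>0$ such that, if $|X|\le\rho_1$ and $\tau$ is small, the solution stays inside $\Omega$ during the period and*

$$w^+=w+\tau(A-\gamma LC)w-\tau L\xi+O(\tau|X|^2+\tau^2), \tag{8a}$$

$$e^+=e+\tau\bigl(b_0(\bar u+\bar d)+KL\xi\bigr)+O(\tau|X|+\tau^2), \tag{8b}$$

$$V^+\le(1-c\tau)V+\tau m+O(\tau^2). \tag{8c}$$

*Here $V=z^TSz+k\,w^TP_\eta^{-1}w+e^2$, $\bar d$ is the mean of $d$ over the period, and $\frac12\le\gamma\le\sup\psi'$. The variables $\xi=O(D)$ and $m=O(D\sqrt V)$ have zero mean given the past. For fixed $\eta,N,\kappa$, all constants are uniform in $D\le\kappa/2$.*

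*Proof.* The state moves by $O(\tau)$ during the period. If $d^i$ is the mean of $d$ on the $i$-th interval, then

$$\Delta y^i/\varepsilon=a(x)+b(x)(u^i+d^i)+O(\tau).$$

Hence $r^i=\chi^i+M\beta s^i+O(\tau)$, where

$$\beta=\frac{b(x)}{b(\hat x)}-1=Cw+O(|X||w|),\qquad \chi^i=\frac{a(x)-a(\hat x)}{b(\hat x)}+\beta\bar u+(1+\beta)d^i .$$

Neither quantity depends on the current signs. Let $\gamma^i$ be the mean of $\psi'$ between $\chi^i-M\beta$ and $\chi^i+M\beta$, and let $n^i$ be the average of the values of $\psi$ at these two points. Checking the two values of $s^i$ gives

$$s^i\psi(\chi^i+M\beta s^i)=\gamma^iM\beta+s^in^i .$$

Therefore

$$\frac1{MN}\sum_is^i\psi(r^i)=\gamma\beta+\xi+O(\tau),\qquad \gamma=\frac1N\sum_i\gamma^i,\quad \xi=\frac1{MN}\sum_is^in^i. \tag{9}$$

The variable $\xi$ is centered. It is $O(D)$ because $\sum s^i=0$ and $n^i-n^1=O(D)$. Equations (8a) and (8b) follow from (2), (7) and (9).

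We now estimate the three terms of $V$. Since $y+Kz=e+Kw$, equation (5) bounds the increment of $z^TSz$ by

$$\tau\bigl(-|z|^2+2e^2+2(Kw)^2\bigr)+O(\tau|X|^3+\tau^2).$$

The second Riccati equation gives, for every $\gamma\ge\frac12$,

$$(A-\gamma LC)^TP_\eta^{-1}+P_\eta^{-1}(A-\gamma LC)=(1-2\gamma)C^TC-\eta P_\eta^{-2}\le-cI .$$

The increment of $w^TP_\eta^{-1}w$ is thus at most

$$-c\tau|w|^2-2\tau\xi Cw+O(\tau|X|^3+\tau^2).$$

Finally, $eb_0(\bar u+\bar d)\le-|b_0|(\kappa-D)|e|$. For $\rho_1$ small, the increment of $e^2$ is therefore at most

$$-\tau|b_0|(\kappa-D)|e|+2\tau\xi KLe+O(\tau^2).$$

Choose $k$ large enough to absorb $2(Kw)^2$. Then choose $\rho_1\le1$ small enough to absorb the cubic terms and $2e^2$, using $|e|\ge e^2/\rho_1$. This gives (8c) with $m=2\xi(KLe-kCw)$. ∎

*Proof of Theorem 2.* Let $\nu$ be the first index with $|X_j|>\rho_1$. By (8c), for a suitable constant $k'$, the sequence

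$$V_{\min(j,\nu)}+k'\sum_{i\ge j}\tau_i^2$$

is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\nu<\infty)=O(\rho^2+\tau_0^2)$, which can be made smaller than $p$.

The supermartingale converges almost surely, and (8c) also gives $\mathbb E\sum_{j<\nu}\tau_jV_j<\infty$. Since $\sum\tau_j=\infty$, we obtain $V_j\to0$, hence $x(t)\to0$, almost surely on $\{\nu=\infty\}$.

For the last assertion, insert $m=O(D\sqrt V)$ into (8c). For every draw,

$$V^+\le(1-c\tau)V+O\bigl(\tau(D^2+\tau)\bigr). \tag{10}$$

By induction $V_j=O(\rho^2+D^2+\tau_0)$, so $\nu=\infty$ when $\rho$, $D$ and $\tau_0$ are small. ∎

## IV. Accuracy at a fixed sampling period

Call a random law *$\varepsilon$-sampled* if its input on $[j\varepsilon,(j+1)\varepsilon)$ depends only on time, the seed and $y(0),y(\varepsilon),\dots,y(j\varepsilon)$. The input need not be constant between samples.

Call $J\ge0$ *achievable* if there are $\Lambda,\rho>0$ and, for each small enough $\varepsilon$, an $\varepsilon$-sampled law with the following property. For every $|x(0)|\le\rho$ and every disturbance, the solution almost surely stays inside $\Omega$, and

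$$\mathbb E\int_0^T|x|^2dt\le\Lambda|x(0)|^2+J\varepsilon T\qquad\text{for all }T\ge0. \tag{11}$$

The transient constant $\Lambda$ must not depend on $\varepsilon$. Let $J^*(D)$ be the infimum of the achievable values.

Let the columns of $\Phi$ form a basis of the spectral subspace of $A$ for the eigenvalues with positive real part, so that $A\Phi=\Phi A_+$. Under (H1)–(H3), define

$$W=\int_0^\infty e^{-A_+^Tt}\Phi^TC^TC\Phi\,e^{-A_+t}dt,\qquad J_0=K\Phi W^{-1}\Phi^TK^T. \tag{12}$$

Detectability makes $W$ positive definite. Since $A-BK$ is Hurwitz, $K$ vanishes on no unstable eigenvector of $A$. Thus $J_0>0$.

**Theorem 3.** *Assume (H1) and (H2), and fix $U>0$.*

*(i) Under (H3),*

$$J^*(D)\ge\frac{J_0D^2}{\pi^2U^2}\quad\text{for every }D>0,\qquad \lim_{D\to0}\frac{J^*(D)}{D^2}=\frac{J_0}{\pi^2U^2}.$$

*(ii) If $C$ vanishes on an eigenvector of $A$ whose eigenvalue has positive real part, then $J^*(D)=\infty$ for every $D>0$.*

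For small $D$, the worst disturbance thus costs as much as a white noise of intensity $\varepsilon D^2/(\pi^2U^2)$ on a measurement of $\log|y_v|$. Part (ii) includes all linear plants satisfying (H1) and (H2), since they have $C=0$.

### A. Accuracy of the random injection

We prove the upper bound in (i). Take $\eta$ small, $\kappa=\eta U$, an even $N\ge1/\eta$, and the constant period $\tau=N\varepsilon$. By (10), if $\rho$, $D$ and $\varepsilon$ are small enough, then $|X_j|\le\rho_1$ for all $j$ and all draws. For $D$ and $\varepsilon$ small, (8b) also gives $|e^+|\le\max(|e|-c\tau,O(\tau))$. With $t_j=j\tau$, it follows that

$$|e_j|=O\bigl(|x(0)|\exp(-ct_j)+\varepsilon\bigr). \tag{13}$$

Fix such a $D$. From now on the constants may depend on it.

Squaring (8c) and using that $m$ is centered yields

$$\mathbb E\bigl[(V^+)^2\mid\text{past}\bigr]\le(1-c\tau)V^2+O(\tau^2V+\tau^3)\le(1-c\tau/2)V^2+O(\tau^3).$$

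Hence $\mathbb E|X_j|^4=O(|x(0)|^4\exp(-ct_j)+\varepsilon^2)$, and

$$\mathbb E|X_j|^3=O(R(t_j)),\qquad R(t):=|x(0)|^2\exp(-ct)+\varepsilon^{3/2}. \tag{14}$$

We next bound $\Sigma=\mathbb E\,ww^T$. The number $\gamma_0=\frac1N\sum_i\psi'(d^i)$ changes from one period to the next, but is not random. Since $\psi$ and $\psi'$ are Lipschitz,

$$\gamma=\gamma_0+O(|w|),\qquad n^i=\psi(d^i)+O(|w|).$$

Distinct signs have correlation $-1/(N-1)$. So (9) and (6) give

$$\tau^2\,\mathbb E\xi^2\le\frac{\tau^2\sum_i\mathbb E(n^i)^2}{M^2N(N-1)}=\tau\varepsilon\sigma^2(2\gamma_0-1)+O(\tau^2\mathbb E|X|),$$

where

$$\sigma^2=\frac{N}{N-1}\,\frac{D'^2}{\pi^2M^2}.$$

Put $G=I+\tau(A-\gamma_0LC)$. Then (8a) reads $w^+=Gw-\tau L\xi+O(\tau|X|^2+\tau^2)$. Using $\mathbb E[\xi w]=0$ and $\tau|X|\le|X|^3+\tau^{3/2}$, we get

$$\Sigma^+\le G\Sigma G^T+\tau\varepsilon\sigma^2(2\gamma_0-1)LL^T+O(\tau R(t_j))I .$$

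In the following expression the disturbance cancels to first order, by the Riccati equation:

$$GP_\eta G^T+\tau(2\gamma_0-1)LL^T=P_\eta-\tau\eta I+O(\tau^2)\le(1-c\tau)P_\eta .$$

Since $\gamma_0\ge\frac12$, a bound $\Sigma\le(\varepsilon\sigma^2+\delta)P_\eta$ with $\delta\ge0$ propagates with $\delta^+=(1-c\tau)\delta+O(\tau R(t_j))$. Therefore

$$\Sigma_j\le\bigl(\varepsilon\sigma^2+O(R(t_j))\bigr)P_\eta .$$

During the $j$-th period, $y+Kz=Kw_j+e_j+O(\varepsilon)$. With (13), this gives

$$\mathbb E(y+Kz)^2(t)\le(1+\eta)\varepsilon\sigma^2KP_\eta K^T+O(R(t)).$$

Integrate (5), drop the terminal term, and bound the cubic remainder by (14). This proves (11), for small $\varepsilon$, with any $J>(1+\eta)\sigma^2KP_\eta K^T$. Consequently,

$$\limsup_{D\to0}\frac{\pi^2U^2J^*(D)}{D^2}\le\frac{(1+\eta)^3}{(1-\eta)^3}\,KP_\eta K^T .$$

Letting $\eta\to0$ and applying Lemma 2 of the appendix gives the upper bound. ∎

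*Remark.* The linear correlator $\psi(r)=r$ satisfies $\psi^2\le D^2(2\psi'-1)$ on $[-D,D]$. The same proof applies to it, but gives a constant $\pi^2$ times larger.

### B. A lower bound for every sampled law

Let $J$ be achievable. Fix $T\ge1$ and $D_1\in(0,D)$. In this subsection the error terms may depend on $T$, and $o(\cdot)$ refers to $\varepsilon\to0$, uniformly on $[0,T]$. We write $t_j=j\varepsilon$ and $x_j=(z_j,y_j)=x(t_j)$.

*Random initial state and disturbance.* Let $\theta$ have as density the square of a smooth function supported in the unit ball. Its Fisher information matrix $I_0$ is finite and positive definite. Independently, let $\zeta_0,\zeta_1,\dots$ be independent with density

$$p(\zeta)=\frac1{D_1}\cos^2\frac{\pi\zeta}{2D_1}\quad\text{on }[-D_1,D_1].$$

Extended by zero, $p$ is $C^1$, and $\int p'^2/p=\pi^2/D_1^2$. Take $x(0)=(\sqrt\varepsilon\,\Phi\theta,0)$. On $[t_j,t_{j+1})$ with $t_j<T$, let $d$ equal

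$$d_j=(1-Cv_j)\zeta_j-\frac{\partial_za(0)\,v_j}{b_0},\qquad v_j=\sqrt\varepsilon\,e^{At_j}\Phi\theta, \tag{15}$$

and let $d=0$ afterwards. For small $\varepsilon$ we have $|d|\le D$. These choices are independent of the seed, so averaging (11) gives

$$\mathbb E\int_0^t|x|^2\le\varepsilon(\Lambda'+Jt),\qquad \Lambda'=\Lambda\|\Phi\|^2. \tag{16}$$

Let $\nu$ be the first index with $|y_j|>\varepsilon^{1/4}$. Since $y(0)=0$ and $\dot y$ is bounded, $t_\nu<T$ forces $\int_0^Ty^2\ge c\varepsilon^{3/4}$. Thus $\mathbb P(t_\nu<T)=o(1)$. Up to time $\min(t_\nu,T)$, Gronwall's inequality gives $x=O(\varepsilon^{1/4})$.

*Information in the samples.* Fix the seed and the output samples up to this time. The input is then fixed. Let $u_j$ be its mean on $[t_j,t_{j+1})$, and let $q_j=(y_{j+1}-y_j)/\varepsilon$. Expanding the flow over one interval and solving for $d_j$ gives

$$d_j=\frac{q_j-a(x_j)}{b(x_j)}-u_j+O(\varepsilon),\qquad z_{j+1}=z_j+\varepsilon F(x_j)+O(\varepsilon^2). \tag{17}$$

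The remainders are smooth in $(x_j,q_j)$. Their first two derivatives obey the same bounds, uniformly over inputs with $|u|\le U$.

For fixed samples, (17) defines $z_j$ as a smooth function of $\theta$ on the unit ball, with

$$z_j=O(\varepsilon^{1/4}),\qquad \partial_\theta z_j=\sqrt\varepsilon\bigl(e^{At_j}\Phi+o(1)\bigr). \tag{18}$$

Equations (15) and (17) then express $\zeta_j$ as a function $Z_j(\theta,q_j)$. We have

$$\partial_\theta d_j=-\sqrt\varepsilon\Bigl(\frac{\partial_za(0)}{b_0}+(u_j+\zeta_j)C\Bigr)e^{At_j}\Phi+o(\sqrt\varepsilon),\qquad \partial_qZ_j=\frac{1/b(x_j)+O(\varepsilon)}{1-Cv_j}.$$

The corrections in (15) cancel all leading terms except the one involving $u_j$:

$$\partial_\theta Z_j=-\sqrt\varepsilon\,u_jCe^{At_j}\Phi+o(\sqrt\varepsilon),\qquad \partial_\theta\log|\partial_qZ_j|=o(\sqrt\varepsilon). \tag{19}$$

Given $\theta$, the seed and the earlier samples, $q_j$ has density $p(Z_j)|\partial_qZ_j|$. Hence, given the seed, the joint density of $\theta$ and the samples up to index $\min(j,\nu)$ is $C^1$ and compactly supported in $\theta$. Let $\mathcal S_j$ be the $\theta$-gradient of its logarithm.

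This gradient is the sum of the prior score and the conditional scores. Each conditional score is centered given $\theta$ and the past, so these terms are orthogonal. By (19) and $|u_j|\le U$,

$$\mathbb E\,\mathcal S_j\mathcal S_j^T\le\mathcal I(t_j)+o(1)I,\qquad \mathcal I(t)=I_0+\frac{\pi^2U^2}{D_1^2}\int_0^t\Phi^Te^{A^Ts}C^TCe^{As}\Phi\,ds .$$

*The van Trees argument.* Let $\varphi=\mathbf 1_{\nu>j}(y_j+Kz_j)/\sqrt\varepsilon$. The indicator depends only on the samples. Integration by parts in $\theta$ and (18) give

$$-\mathbb E[\varphi\,\mathcal S_j^T]=\mathbb E\,\partial_\theta\varphi=Ke^{At_j}\Phi+o(1).$$

By the Cauchy–Schwarz inequality, $\mathbb E\varphi^2\ge\Pi(t_j)-o(1)$, where

$$\Pi(t)=Ke^{At}\Phi\,\mathcal I(t)^{-1}\Phi^Te^{A^Tt}K^T .$$

The state moves by $O(\varepsilon)$ between samples. So, for all $t<T$,

$$\mathbb E\bigl[\mathbf 1_{t<t_\nu}(y+Kz)^2(t)\bigr]\ge\varepsilon\bigl(\Pi(t)-o(1)\bigr). \tag{20}$$

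*From estimation to regulation.* Let $Q=\min(z^TSz,\varepsilon^{1/4})$. For $t<\min(t_\nu,T)$ we have $z^TSz=O(\varepsilon^{1/2})<\varepsilon^{1/4}$. By (5), almost everywhere on $[0,T]$,

$$\mathbf 1_{t<t_\nu}(y+Kz)^2\le\mathbf 1_{z^TSz<\varepsilon^{1/4}}(y+Kz)^2\le(1+o(1))|x|^2+\dot Q .$$

Multiply by $1-t/T$ and integrate. The contribution of $\dot Q$ is at most $\|S\|T^{-1}\int_0^T|x|^2$. Take expectations, use (16) and (20), divide by $\varepsilon$, and let $\varepsilon\to0$. We obtain

$$\int_0^T\Bigl(1-\frac tT\Bigr)\Pi(t)\,dt\le\frac{JT}2+\Lambda'+\|S\|(\Lambda'+J). \tag{21}$$

Under (H3),

$$e^{-A_+^Tt}\,\mathcal I(t)\,e^{-A_+t}\longrightarrow\frac{\pi^2U^2}{D_1^2}W,\qquad\text{so}\qquad \Pi(t)\longrightarrow\frac{J_0D_1^2}{\pi^2U^2}.$$

Letting $T\to\infty$ in (21), and then $D_1\to D$, completes the proof of (i).

For (ii), write the possibly complex eigenvector as $\Phi v$, with eigenvalue $\lambda$. Then $v^*\mathcal I(t)v=v^*I_0v$, and Cauchy–Schwarz gives

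$$\Pi(t)\ge e^{2t\operatorname{Re}\lambda}\,\frac{|K\Phi v|^2}{v^*I_0v}.$$

Since $K\Phi v\ne0$, this contradicts (21) for large $T$. ∎

## V. A worked example

The example of [1] is

$$\dot x_1=x_2,\qquad \dot x_2=x_3,\qquad \dot x_3=u+d,\qquad y=x_2+x_1x_3 ,$$

with virtual output $y_v=x_1$. It is to be regulated at $(x_1^{ref},0,0)$, where its linearization is unobservable.

For $x_1^{ref}\neq0$, set $z=(x_1-x_1^{ref},x_2)$ and $\lambda=-1/x_1^{ref}$. The system takes the form (2), with

$$b=x_1^{ref}+z_1,\qquad F=\Bigl(z_2,\ \frac{y-z_2}{b}\Bigr),\qquad a=\frac{(1+z_2)(y-z_2)}{b}.$$

Hence

$$A=\begin{pmatrix}0&1\\0&\lambda\end{pmatrix},\qquad B=\begin{pmatrix}0\\-\lambda\end{pmatrix},\qquad C=\begin{pmatrix}-\lambda&0\end{pmatrix}.$$

This triple is controllable and observable, so Theorem 2 applies at every nonzero set point.

At a negative set point, $\lambda>0$ and (H1) also holds. Theorem 1 then gives an error floor for every deterministic law that keeps the state nearby, and Theorem 3 gives the accuracy of the best random laws. We find

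$$\Phi=\begin{pmatrix}1\\\lambda\end{pmatrix},\qquad W=\frac\lambda2,\qquad K=-\Bigl(1,\ 1+\frac{\sqrt{2\lambda(1+\lambda)}}\lambda\Bigr),$$

so that

$$J_0=\frac2\lambda\Bigl(1+\lambda+\sqrt{2\lambda(1+\lambda)}\Bigr)^2 .$$

For instance, take $x_1^{ref}=-1$. The optimal coefficient of $\varepsilon T$ in (11), for the cost $(x_1+1)^2+x_2^2+y^2$, is then

$$J^*(D)=\bigl(32+o(1)\bigr)\frac{D^2}{\pi^2U^2}\qquad(D\to0).$$

At positive set points (H1) fails, and we claim no lower bound.

## Appendix: the Riccati equation without process noise

The following fact is standard; we include the short proof.

**Lemma 2.** *Under (H1) and (H3), $\lim_{\eta\to0}P_\eta\le\Phi W^{-1}\Phi^T$.*

*Proof.* By monotonicity the limit $P\ge0$ exists, and $AP=P(C^TCP-A^T)$. Its range is therefore invariant under $A$. We may assume $P\ne0$. Write $P=\Phi_0Y^{-1}\Phi_0^T$, with $Y>0$, $\Phi_0$ of full column rank, and $A\Phi_0=\Phi_0A_0$. The equation becomes

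$$A_0^TY+YA_0=\Phi_0^TC^TC\Phi_0. \tag{22}$$

If $A_0v=\lambda v$ with $v\neq0$, then $2\operatorname{Re}\lambda\;v^*Yv=|C\Phi_0v|^2$. Thus $\operatorname{Re}\lambda\ge0$, and detectability excludes equality. It follows that $\Phi_0=\Phi\Gamma$ for some $\Gamma$ with $A_+\Gamma=\Gamma A_0$, and that (22) has a unique solution.

Since $A_+^TW+WA_+=\Phi^TC^TC\Phi$, this solution is $Y=\Gamma^TW\Gamma$. The claim follows from $\Gamma(\Gamma^TW\Gamma)^{-1}\Gamma^T\le W^{-1}$. ∎
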